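# A Parallel Relative Approximation of Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel algorithms for optimal transport usually guarantee an additive error $\delta$, with depth polynomial in $C/\delta$, where $C$ is the largest cost. This is a weak guarantee when the two distributions are close. A relative error with almost-linear work and subpolynomial depth has been known for the 1-Wasserstein distance, which is an undirected flow problem. We obtain it for every fixed $p$-Wasserstein distance. Our algorithm computes a $(1+\varepsilon)$-approximate transport plan in $n^{o(1)}/\varepsilon^2$ depth. For fixed $\varepsilon$, its work is almost linear in the input size, whether the input is a distance matrix, a point set in fixed dimension, or a sparse graph. For general costs, the parameter $C/\delta$ is replaced by $\Lambda/\varepsilon$, where $\Lambda$ is the constant in a relaxed triangle inequality. We also obtain a 3-approximation for bottleneck transport in $n^{2+o(1)}$ work and $n^{o(1)}$ depth. Any smaller factor would decide bipartite perfect matching within the same bounds.

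## 1 Introduction

Optimal transport compares two distributions by the cheapest way of moving one onto the other. An instance has a set $A$ of demand nodes and a disjoint set $B$ of supply nodes, with $V=A\cup B$ and $|V|\le n$. Each node $v$ has a positive integer mass $\mu_v$, and each side has total mass $U$. Moving one unit from $b$ to $a$ costs $c(a,b)\in[1,C]$. A *transport plan* is a function $\sigma:A\times B\to\mathbb R_{\ge0}$ whose total at each node $v$ is $\mu_v$. Its cost is $w(\sigma)=\sum\sigma(a,b)c(a,b)$, and $\mathrm{OPT}$ is the least cost of a plan. When $c=\mathrm{dist}^p$ for a metric, $(\mathrm{OPT}/U)^{1/p}$ is the $p$-Wasserstein distance.

A plan is *$\delta$-close* if $w(\sigma)\le \mathrm{OPT}+\delta U$. It is *$(1+\varepsilon)$-approximate* if $w(\sigma)\le(1+\varepsilon)\mathrm{OPT}$, where $0<\varepsilon\le1$.

We use the PRAM model with unit-cost real arithmetic, including exponentials and rounding. Our algorithms are randomized and succeed with high probability. All numerical parameters, such as $C$, $U$ and $1/\varepsilon$, are at most $n^{O(1)}$. Distinct distributions with overlapping supports are also covered: move the supply points by a polynomially small distance and rescale.

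**Related work:** Following the Sinkhorn method [Cut13], much effort has gone into $\delta$-close plans. Lahn, Mulchandani and Raghvendra [LMR19] gave a combinatorial algorithm with running time $O(n^2C/\delta+nC^2/\delta^2)$ and asked for a parallel counterpart. Lahn, Raghvendra and Zhang [LRZ23] gave one with depth $\tilde O((C/\delta)^2)$. The first-order method of Jambulapati, Sidford and Tian [JST19] has depth $\tilde O(C/\delta)$.

A relative error requires $\delta=\varepsilon\,\mathrm{OPT}/U$, which is polynomially small on ordinary inputs. For two samples of $n$ uniform points in a square, with squared distances as costs, $\mathrm{OPT}/U$ is of order $C\log n/n$ [AKT84]. Any polynomial dependence on $C/\delta$ then gives a depth bound polynomial in $n$.

Exact algorithms avoid this dependence. Minimum-cost flow takes almost-linear sequential time [CKL+22]. In parallel, the interior point method of [BGJV25] uses $\tilde O(n^2)$ work and $\tilde O(\sqrt n)$ depth. Algebraic methods [MVV87, OS93] reach polylogarithmic depth, but their work is at least that of matrix multiplication. Geometric approximation algorithms for $p>1$, such as [LR21, APSZ26], are sequential.

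The case $p=1$ is special. It is the undirected transshipment problem, which can be approximated in near-linear work and polylogarithmic depth [Li20, ASZ20, RGHZL22]. For $p>1$, a chain of short moves is cheaper than one long move, and this formulation fails.

**Table 1.** Parallel $(1+\varepsilon)$-approximation for $c=\mathrm{dist}^p$, given the distance matrix.

| Algorithm | Range | Work | Depth |
|---|---|---|---|
| [JST19], with $\delta=\varepsilon\,\mathrm{OPT}/U$ | all $p$ | $\tilde O(n^2C/\delta)$ | $\tilde O(C/\delta)$ |
| [BGJV25] | all $p$ | $\tilde O(n^2)$ | $\tilde O(\sqrt n)$ |
| [MVV87, OS93] | all $p$ | at least $n^{\omega}$ | $\tilde O(1)$ |
| [Li20, ASZ20, RGHZL22] | $p=1$ | $\tilde O(n^2/\varepsilon^2)$ | $\mathrm{poly}(\log n,1/\varepsilon)$ |
| **This paper** | all fixed $p$ | $n^{2+o(1)}/\varepsilon^2$ | $n^{o(1)}/\varepsilon^2$ |

**Our results and approach:** For $\Lambda\ge1$, call the costs *$\Lambda$-relaxed* if
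$$c(a,b)\le\Lambda\big(c(a,b')+c(a',b')+c(a',b)\big)\qquad\text{for all }a,a'\in A,\ b,b'\in B.$$
The $p$-th power of any metric is $3^{p-1}$-relaxed, whatever its diameter.

**Theorem 1.1.** *For a matrix of $\Lambda$-relaxed costs, a $(1+\varepsilon)$-approximate transport plan can be computed in $n^{2+o(1)}(\Lambda/\varepsilon)^2$ work and $n^{o(1)}(\Lambda/\varepsilon)^2$ depth.*

**Theorem 1.2.** *Fix $p\ge1$ and let $c=\mathrm{dist}^p$. A $(1+\varepsilon)$-approximate transport plan can be computed in $n^{o(1)}/\varepsilon^2$ depth, with work*

1. *$n^{2+o(1)}/\varepsilon^2$ for an arbitrary metric given by its distance matrix;*
2. *$n^{1+o(1)}/\varepsilon^{d+2}$ for points in $\mathbb R^d$, where $d$ is fixed;*
3. *$|E|^{1+o(1)}$ for the shortest-path metric of a connected weighted undirected graph with $n$ vertices and edge set $E$, provided $\varepsilon\ge1/\mathrm{polylog}\,n$.*

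The *bottleneck* of a plan is the largest distance over which it moves mass. Minimizing it is the case $p=\infty$.

**Theorem 1.3.** *Given the distance matrix of a metric, a plan whose bottleneck is at most three times the minimum can be computed in $n^{2+o(1)}$ work and $n^{o(1)}$ depth.*

To our knowledge, no $(1+\varepsilon)$-approximation with almost-linear work and subpolynomial depth was known for any $p>1$, even in the plane. Theorem 1.1 also contains the additive problem. Adding $C$ to arbitrary costs makes them 1-relaxed, and taking $\varepsilon=\delta/(2C)$ then gives a $\delta$-close plan. The resulting depth has the quadratic dependence of [LRZ23], not the linear dependence of [JST19].

Our algorithm rests on an exchange. Suppose a plan sends mass from $b$ to $a$. A new unit arriving near this pair can be delivered to $a$, which frees a unit at $b$ to travel onward. Thus any plan is a network of *relays*. The relaxed triangle inequality lets us traverse this network in either direction at a loss of a factor $\Lambda$. That loss is too large for the whole solution, but acceptable for a correction of cost $O(\varepsilon/\Lambda)\,\mathrm{OPT}$.

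We therefore look for a cheap assignment of mass whose marginals may be wrong, together with a very cheap *undirected* flow that corrects them without overloading any relay. We find both by multiplicative rescaling, guided by the dual weights of undirected flow problems. These problems are solved with the parallel algorithm of Haeupler, Jiang, Long, Saranurak and Wang [HJLSW25].

**Comparison with transshipment boosting:** Crude dual solutions for transshipment can be boosted to $(1+\varepsilon)$-approximations by multiplicative weights [She17, BFKL21, Zuz23], and our first step follows that pattern. There the dual weights are Lipschitz, which bounds every update. Here they are Lipschitz only up to errors at the nodes, and only the mass-weighted sum of these errors is bounded.

We handle this by giving each route its own temperature, capping the loads, and allowing the correction to exceed the relay capacities by a factor $n^{o(1)}$. A damped update of the plan absorbs that factor. We also show how to extract the necessary dual weights from the flows returned by [HJLSW25]. The idea that transport can pass through mass already in place is familiar in analysis; see [Pey18] for $p=2$ and [ST10] for $p=\infty$.

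**Extensions:** Section 3 proves Theorem 1.3 and gives a streaming version with polylogarithmically many passes for fixed $\varepsilon$. It also explains why the polynomial dependence on $\Lambda$ and $1/\varepsilon$, and the factor 3, will be hard to improve. Our results are theoretical, and we report no experiments.

### 1.1 Covering the costs by blocks

We treat all the input formats at once. A *block* $i$ consists of sets $A_i\subseteq A$ and $B_i\subseteq B$, a *price* $c_i\in[1,C]$, and a layered directed acyclic graph with first layer $B_i$ and last layer $A_i$. A *route* $P$ is a path from the first layer to the last. It has a block $i(P)$ and endpoints $b(P)$ and $a(P)$.

For a pair $e\in A\times B$, we likewise write $a(e)$ and $b(e)$ for its endpoints. A family $I$ of blocks is a *$\Lambda$-cover* if the following conditions hold.

* **(C1)** Every route $P$ satisfies $c(a(P),b(P))\le c_{i(P)}$.
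* **(C2)** If $u\ne v$ lie in $A_i\cup B_i$, and $e\ni u$ and $e'\ni v$ are pairs in $A\times B$, then
$$c(a(e'),b(e))\le\Lambda\big(c(e)+c_i+c(e')\big).$$

The *size* $N$ of the cover is $n$ plus the total number of nodes and arcs in its graphs. Its *height* $h$ is the largest number of layers in a block.

An *assignment* $x$ gives each route an amount $x_P\ge0$. Its *load* $x(v)$ is the total amount on routes with endpoint $v$. Its price is $\hat w(x)=\sum_P c_{i(P)}x_P$. Let $\widehat{\mathrm{OPT}}$ be the least price of an assignment with loads $\mu$, or $\infty$ if there is none.

**Theorem 1.4.** *Given a $\Lambda$-cover with $N\le n^{O(1)}$, $h=n^{o(1)}$ and $\widehat{\mathrm{OPT}}<\infty$, one can compute a transport plan of cost at most $(1+\varepsilon)\widehat{\mathrm{OPT}}$ in $Nn^{o(1)}(\Lambda/\varepsilon)^2$ work and $n^{o(1)}(\Lambda/\varepsilon)^2$ depth.*

For a $\Lambda$-relaxed matrix, make each pair $(a,b)$ a block with one arc and price $c(a,b)$. Condition (C2) is immediate for $(u,v)=(b,a)$. For $(u,v)=(a,b)$ it is the relaxed triangle inequality. This proves Theorem 1.1 and the first part of Theorem 1.2. The other two parts follow from the next lemma, proved in Supplement A, after dividing $\varepsilon$ by 3.

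**Lemma 1.5.** *Fix $p$. Covers with $\widehat{\mathrm{OPT}}\le(1+\varepsilon)\mathrm{OPT}$ and the following parameters can be built in $n^{o(1)}$ depth, with work within a factor $n^{o(1)}$ of the size bound.*

* *In $\mathbb R^d$: $N=O(n\varepsilon^{-d}\log n)$, $h=3$ and $\Lambda=3^{p-1}$.*
* *In a graph, for $\varepsilon\ge1/\mathrm{polylog}\,n$: $N=|E|^{1+o(1)}$, $h=n^{o(1)}$ and $\Lambda=\mathrm{polylog}\,n$.*

## 2 Algorithm for block covers

This section proves Theorem 1.4. Throughout, $K=\lceil\log_2(5CU)\rceil+1=O(\log n)$.

**Definitions and notations:** The *hub graph* $H$ is the undirected graph on $V\cup I$ with an edge $(v,i)$ for every $v\in A_i\cup B_i$. A flow $f$ may use an edge in either direction, and $|f(v,i)|$ is the net amount on that edge. The flow *routes* $r\in\mathbb R^V$ if its net outflow is $r_v$ at each $v\in V$ and zero at each hub $i\in I$. Such a flow exists exactly when $r$ is *balanced*, meaning that it sums to zero on each component of $H$.

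Given *tolls* $\pi\in\mathbb R^V_{\ge0}$, define the traffic, congestion and length of $f$ by
$$t_f(v)=\sum_i|f(v,i)|,\qquad \mathrm{cong}(f)=\max_{v\in V}\frac{t_f(v)}{\mu_v},\qquad \mathrm{len}_\pi(f)=\sum_{(v,i)}|f(v,i)|\,(c_i+\pi_v).$$

The *residual* $r^x$ of an assignment $x$ is $r^x_b=\mu_b-x(b)$ on $B$ and $r^x_a=x(a)-\mu_a$ on $A$. Both ends of a route lie in one component of $H$. Hence either every residual is balanced, or none is and $\widehat{\mathrm{OPT}}=\infty$.

We use undirected flow algorithms only through the following lemma, proved in Supplement B.

**Lemma 2.1.** *There is a number $1\le\alpha\le n^{o(1)}$ with the following property. Let $\pi$ be polynomially bounded tolls, let $n^{-O(1)}\le L\le n^{O(1)}$, and let $r$ be balanced with $|r_v|\le K\mu_v$. In $Nn^{o(1)}$ work and $n^{o(1)}$ depth, one can compute one of the following:*

* *(a) a flow $f$ routing $r$, with $\mathrm{len}_\pi(f)\le\alpha L$ and $\mathrm{cong}(f)\le\alpha$;*
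* *(b) dual weights $y\in\mathbb R^{V\cup I}$ and a vector $g\in\mathbb R^V_{\ge0}$ such that*
$$\sum_{v\in V}r_vy_v\ge L,\qquad \langle\mu,g\rangle\le\frac{L}{2K+2},\qquad |y_v-y_i|\le c_i+\pi_v+g_v\ \text{ for every edge }(v,i).$$

Exact costs may be expensive to evaluate, so we store plans with upper bounds on them. A *list* $\rho$ is a finite set of items. Each item has a pair $e\in A\times B$, a nonnegative amount, and a *label* in $[c(e),C]$. A pair may occur in several items. The load $\rho(v)$ is the total amount of the items containing $v$, and $\hat w(\rho)$ is the sum of amount times label. A list with loads $\mu$ is a transport plan of cost at most $\hat w(\rho)$.

We need two standard operations, proved in Supplement C.

**Lemma 2.2.**

* *(a) A flow in a layered graph with $k$ arcs and $h$ layers can be decomposed into $O(k)$ paths in $\tilde O(hk)$ work and $\tilde O(h)$ depth.*
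* *(b) Let $\zeta\ge n^{-O(1)}$. A list with $k\le n^{O(1)}$ items and loads $\mu$ can be replaced by one with $O(n\log n)$ items and the same loads, increasing $\hat w$ by at most $\zeta$. This takes $\tilde O(k+n)$ work and $\tilde O(1)$ depth.*

### 2.1 The algorithm

Put $\theta=1/(4\alpha)$. We maintain a list $\sigma$ with loads $\mu$. Initially, we match supplies to demands in an arbitrary order using prefix sums, and give every item the label $C$.

The algorithm runs in *stages* $s=1,\dots,\lceil\log_2(2/\varepsilon)\rceil$, with $\varepsilon_s=2^{-s}$. Stage 1 has at most $\lceil4\ln C/\theta\rceil$ *phases*, and each later stage has at most $\lceil8/\theta\rceil$. At the start of a phase, let $\pi_v$ be the average label of the items of $\sigma$ containing $v$, weighted by amount. Set
$$T=(1-\varepsilon_s)\hat w(\sigma),\qquad\gamma=\frac{\varepsilon_s}{8\Lambda}.$$
Since $\langle\mu,\pi\rangle=2\hat w(\sigma)$ and $U\le\hat w(\sigma)\le CU$, we have
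$$\tfrac12\le T\le CU,\qquad\langle\mu,\pi\rangle\le4T.\tag{1}$$
A phase has two steps.

**First step (Rescaling search):** This step depends only on $\pi$, $T$ and $\gamma$. If the residuals are not balanced, it *fails* at once.

Define the *class* of an edge $(v,i)$ to be $\lceil\log_2(c_i+\pi_v)\rceil$. By (1), there are at most $K$ classes. Consider a route $P$ of block $i$ with endpoints $a$ and $b$. Let $j$ be the larger of the classes of $(a,i)$ and $(b,i)$. The *temperature* of $P$ is $\tau_P=2^{j+1}$, so
$$2c_i+\pi_a+\pi_b\le\tau_P\le4(2c_i+\pi_a+\pi_b).\tag{2}$$

Set
$$L=\frac{\gamma T}{\alpha},\qquad\eta=\frac{L}{160KT},\qquad x_0=\frac1{2CN^h}.$$
Start with $x_P=x_0$ for every route. Run the following iteration at most
$$R=1+\Big\lceil640K(\alpha/\gamma)^2\big(24\ln(U/x_0)+40K\big)\Big\rceil$$
times.

1. *Choose gains.* If $\hat w(x)>(1+\gamma)T$, set $z_P=-c_{i(P)}$ for every route. Otherwise, apply Lemma 2.1 to $\pi$, $L$ and $r^x$. In case (a), stop and return $(x,f)$. In case (b), let $z(v,i)$ be $y_v-y_i$ clipped to the interval $[-(c_i+\pi_v),\,c_i+\pi_v]$, and set
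$$z_P=z(b(P),i(P))-z(a(P),i(P)).$$
2. *Rescale.* Set $x_P\leftarrow x_P\exp(\eta z_P/\tau_P)$.
3. *Cap.* For each $a\in A$ and each temperature, consider the routes with endpoint $a$ and that temperature. If their total amount exceeds $\mu_a$, scale them by a common factor so that it equals $\mu_a$. Then do the same for each $b\in B$.

If no iteration returns, the search fails. A failure ends the current stage and leaves $\sigma$ unchanged.

**Second step (Relay):** Suppose the search returns $(x,f)$. Convert $x$ to a list with the same loads and price, labelling each item with the price of its block. Apply the procedure below to the list $\rho=(1-\theta)\sigma$ and the flow $\theta f$, obtaining a list $\rho'$. Replace $\sigma$ by $\rho'+\theta x$, and compress it using Lemma 2.2(b) with $\zeta=\theta\varepsilon_s/4$.

**Relay procedure:** The input is a list $\rho$ with positive loads and a flow $f$ with $t_f(v)\le\rho(v)/2$ for all $v\in V$. Let $\mathrm{out}(v)$ and $\mathrm{in}(v)$ be the flow leaving and entering $v$. For an item $e$ containing $v$, let $\rho_v(e)$ be its amount divided by $\rho(v)$.

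First, reduce the amount of each item $e=(a,b)$ by
$$\mathrm{out}(a)\rho_a(e)+\mathrm{in}(b)\rho_b(e).$$

Next, form a flow on five layers: items, nodes, hubs, nodes, items. Each item $e$ sends $\mathrm{out}(u)\rho_u(e)$ to each of its endpoints $u$. The arcs from nodes to hubs and from hubs to nodes carry $f$. Each node $v$ sends $\mathrm{in}(v)\rho_v(e')$ to each item $e'$ containing it.

Finally, decompose this flow into paths. For each path $(e,u,i,v,e')$, add an item with the pair $(a(e'),b(e))$ and the amount of the path. If $e$ and $e'$ have labels $\lambda$ and $\lambda'$, the new label is $\min\{C,\Lambda(\lambda+c_i+\lambda')\}$.

**Invariants:** Before each iteration of the search, the following hold.

* **(I1)** $x(v)\le K\mu_v$ for all $v\in V$.
* **(I2)** $\hat w(x)\le3T$.

There are at most $N^h$ routes, so both hold initially. Capping restores (I1), because there are at most $K$ temperatures and capping never increases an amount. The price can grow only in an iteration that starts with $\hat w(x)\le(1+\gamma)T\le2T$. Since $|z_P|\le\tau_P$ by (2), it then grows by a factor at most $e^\eta<3/2$. This proves (I2).

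Combining the invariants with (1) and (2) gives
$$\sum_P\tau_Px_P\le8\hat w(x)+4\sum_v\pi_vx(v)\le24T+16KT\le40KT.\tag{3}$$

**Correctness:** We analyze the two steps separately. The first does not use (C2).

**Lemma 2.3.** *Suppose (1) holds and $0<\gamma\le1$. If the search fails, then $\widehat{\mathrm{OPT}}>T$. Otherwise it returns an assignment $x$ and a flow $f$ routing $r^x$, with*
$$\hat w(x)\le(1+\gamma)T,\qquad\mathrm{len}_\pi(f)\le\gamma T,\qquad\mathrm{cong}(f)\le\alpha.$$

*Proof.* The second statement follows from the stopping rule, since $\alpha L=\gamma T$.

For the first, suppose that an assignment $x^*$ has loads $\mu$ and price at most $T$. Then the residuals are balanced. By (1) and (2), $\sum_P\tau_Px^*_P\le24T$. Consider the potential
$$\Phi(x)=\sum_P\tau_P\Big(x^*_P\ln\frac{x^*_P}{x_P}-x^*_P+x_P\Big)\ge0.$$
Since $x_P^*\le U$, its initial value is at most $T(24\ln(U/x_0)+40K)$, by (3).

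We claim that every iteration that does not return satisfies
$$\sum_P(x^*_P-x_P)z_P\ge L/2.\tag{4}$$
If $\hat w(x)>(1+\gamma)T$, the left side equals $\hat w(x)-\hat w(x^*)$, which is at least $\gamma T\ge L$.

Otherwise we are in case (b) of Lemma 2.1. Clipping changes $y_v-y_i$ by at most $g_v$, so
$$\big|z_P-(y_{b(P)}-y_{a(P)})\big|\le g_{a(P)}+g_{b(P)}.$$
Also, $\sum_P(x^*_P-x_P)(y_{b(P)}-y_{a(P)})=\sum_vr^x_vy_v\ge L$. By (I1), the left side of (4) is therefore at least
$$L-\sum_vg_v\big(\mu_v+x(v)\big)\ge L-(K+1)\langle\mu,g\rangle\ge L/2.$$
This proves the claim.

We have $e^u\le1+u+u^2$ for $|u|\le1$, and $|z_P|\le\tau_P$. By (3) and (4), rescaling changes $\Phi$ by at most
$$-\eta\sum_P(x^*_P-x_P)z_P+\eta^2\sum_P\tau_Px_P\le-\frac{\eta L}2+40\eta^2KT=-\frac{\gamma^2T}{640K\alpha^2}.$$

Capping does not increase $\Phi$. To see this, take a group of routes with endpoint $v$, temperature $\tau$ and total amount $X>\mu_v$. The total amount of $x^*$ on this group is at most $\mu_v$. Scaling the group by $\mu_v/X$ therefore changes $\Phi$ by at most
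$$\tau\big(\mu_v\ln(X/\mu_v)-(X-\mu_v)\big)\le0.$$
The groups on each side are disjoint, so these changes add.

Thus $R$ iterations without returning would make $\Phi$ negative, which is impossible. ∎

**Lemma 2.4.** *Let $f$ route $r$, with $t_f(v)\le\rho(v)/2$ for all $v$. Let $\pi_v$ be the average label of $\rho$ at $v$. The relay procedure returns a list $\rho'$ with*
$$\rho'(b)=\rho(b)+r_b\ \ (b\in B),\qquad\rho'(a)=\rho(a)-r_a\ \ (a\in A),\qquad\hat w(\rho')\le\hat w(\rho)+\Lambda\,\mathrm{len}_\pi(f).$$

*Proof.* Each endpoint removes at most half of an item, so all amounts remain nonnegative. Every path $(e,u,i,v,e')$ has $u\ne v$, because an edge of $H$ carries flow in only one direction. By (C2), every new label is an upper bound on the cost of its pair.

Fix $b\in B$. An item $e=(a,b)$ is the start of paths with total amount $\mathrm{out}(a)\rho_a(e)+\mathrm{out}(b)\rho_b(e)$. These paths create new items containing $b$, and every new item containing $b$ arises in this way. The item $e$ itself loses $\mathrm{out}(a)\rho_a(e)+\mathrm{in}(b)\rho_b(e)$. Summing over $e\ni b$, the load of $b$ changes by $\mathrm{out}(b)-\mathrm{in}(b)=r_b$.

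Similarly, an item $e'=(a,b)$ is the end of paths with total amount $\mathrm{in}(a)\rho_a(e')+\mathrm{in}(b)\rho_b(e')$. Hence the load of $a$ changes by $\mathrm{in}(a)-\mathrm{out}(a)=-r_a$.

Finally, sum over all paths, weighted by amount. The labels $\lambda$ total $\sum_u\mathrm{out}(u)\pi_u$, and the labels $\lambda'$ total $\sum_v\mathrm{in}(v)\pi_v$. The prices total at most $\sum_{(v,i)}c_i|f(v,i)|$. The new items therefore contribute at most $\Lambda\,\mathrm{len}_\pi(f)$ to $\hat w(\rho')$. ∎

Now consider a phase in which the search returns $(x,f)$. Lemma 2.4 applies to $(1-\theta)\sigma$ and $\theta f$, because
$$\theta\, t_f(v)\le\mu_v/4\le(1-\theta)\mu_v/2.$$
The list $\rho'+\theta x$ has load $(1-\theta)\mu_v+\theta(\mu_v-x(v))+\theta x(v)=\mu_v$ at every node. Before compression, its value of $\hat w$ is at most
$$(1-\theta)\hat w(\sigma)+\theta\Lambda\gamma T+\theta(1+\gamma)T\le\big(1-\theta\varepsilon_s+2\theta\Lambda\gamma\big)\hat w(\sigma)=\big(1-\tfrac34\theta\varepsilon_s\big)\hat w(\sigma).$$
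Since $\hat w(\sigma)\ge1$, the whole phase multiplies $\hat w(\sigma)$ by at most $1-\theta\varepsilon_s/2$.

**Lemma 2.5.** *At the end of stage $s$, $(1-\varepsilon_s)\hat w(\sigma)\le\widehat{\mathrm{OPT}}$.*

*Proof.* If the stage ends with a failure, this is Lemma 2.3. So suppose all its phases succeed.

For $s=1$, the final value of $\hat w(\sigma)$ is at most $CU\cdot e^{-\ln C}=U\le\widehat{\mathrm{OPT}}$.

For $s\ge2$, the stage multiplies $\hat w(\sigma)$ by at most $e^{-4\varepsilon_s}\le1-2\varepsilon_s=1-\varepsilon_{s-1}$. By induction, its final value is again at most $\widehat{\mathrm{OPT}}$. ∎

The last stage has $\varepsilon_s\le\varepsilon/2$. The output therefore satisfies
$$w(\sigma)\le\hat w(\sigma)\le\frac{\widehat{\mathrm{OPT}}}{1-\varepsilon/2}\le(1+\varepsilon)\widehat{\mathrm{OPT}}.$$

**Efficiency:** There are $O(\alpha\log n)$ phases. Each has at most $R=O(Kh\alpha^2\gamma^{-2}\log n)=n^{o(1)}(\Lambda/\varepsilon)^2$ iterations. There may be too many routes to enumerate, so we store $x$ implicitly.

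Fix a block $i$ and two classes $j,k$. Consider the routes for which $(a(P),i)$ has class $j$ and $(b(P),i)$ has class $k$. They share one temperature. On these routes we maintain $x_P=\phi_{a(P)}\psi_{b(P)}$, with one factor for each endpoint. This form holds initially. Rescaling and capping multiply $x_P$ by a function of $a(P)$ times a function of $b(P)$, so they preserve it.

One forward pass through the layers sums the factors $\psi$ over partial routes, and one backward pass sums the factors $\phi$. Multiplying the forward sum at the tail of an arc by the backward sum at its head gives the amount on that arc. We thus obtain all loads, the totals used for capping, and the price in $\tilde O(K^2N)$ work and $\tilde O(h)$ depth. Applying Lemma 2.2(a) to these arc amounts converts $x$ to a list with $O(K^2N)$ items. Its labels are valid by (C1).

Each iteration also makes at most one call to Lemma 2.1. Compression keeps $\sigma$ at $O(n\log n)$ items, so the five-layer graph of the relay procedure has $\tilde O(N)$ arcs. Every iteration and every second step therefore takes $Nn^{o(1)}$ work and $n^{o(1)}$ depth. This completes the proof of Theorem 1.4. ∎

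## 3 Extensions and Conclusion

We have shown that, for every fixed $p$, the parallel depth needed to approximate the $p$-Wasserstein distance need not be polynomial in the ratio of the diameter to the answer. The same two steps give further results.

**Bottleneck transport (proof of Theorem 1.3).** Fix a threshold $D$. Make a one-arc block for each pair at distance at most $D$, and set all costs and prices to 1. A plan with bottleneck at most $D$ exists exactly when $\widehat{\mathrm{OPT}}\le U$.

Given $g\ge0$ with $\langle\mu,g\rangle=1$, run the rescaling search with $T=U$, $\pi=Ug$ and $\gamma=1/9$. If it fails, Lemma 2.3 shows that $D$ is infeasible. Otherwise it returns $(x,f)$ with
$$\langle g,t_f\rangle\le\mathrm{len}_\pi(f)/U\le1/9,\qquad t_f\le\alpha\mu.$$
Choose successive vectors $g$ as in Lemma B.1, with $M=1/3$ and $Z=\alpha$. If none of these $O(\alpha\log n)$ searches fails, let $\bar x$ and $\bar f$ be the averages of their outputs. Then $\bar f$ routes $r^{\bar x}$ and has congestion at most $1/3$.

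It follows that $\bar x(v)\ge\mu_v-t_{\bar f}(v)\ge2\mu_v/3$, and so $t_{\bar f}(v)\le\bar x(v)/2$. Apply the relay procedure once, to $\bar x$ and $\bar f$. By Lemma 2.4, the result has loads $\mu$. The endpoints of each new item are joined by at most three pairs of length at most $D$, so the bottleneck is at most $3D$.

Now binary search over the sorted distances. We obtain a successful threshold $D$ that either is the smallest distance or has a predecessor certified infeasible. In both cases $D$ is at most the optimal bottleneck. ∎

**Streaming.** Suppose all pairwise distances of $V$ arrive as a stream, and $p$ is fixed. Then a $(1+\varepsilon)$-approximate plan can be computed in $\tilde O(1/\varepsilon^2)$ passes while storing $\tilde O(n/\varepsilon)$ numbers.

For each power $D$ of $1+\varepsilon/(6p)$ up to the scale of the diameter, draw $O(\log n)$ random partitions as in [CKR04]. Each point joins the first center, in a random order, within a common random radius of order $D\log n$. This takes one pass. With high probability, each pair at distance at most $D$ shares a cluster in some partition.

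Make each cluster a block of price $D^p$, whose routes are its pairs at distance at most $D$. This is a cover with $\Lambda=O(\log^pn)$, by the first observation of Supplement A. Its hub graph has $\tilde O(n/\varepsilon)$ edges and can be stored, as can the factors $\phi,\psi$. Each iteration of the search takes $O(1)$ passes. To convert $x$ to a list, make one pass and cancel cycles in the cheaper direction, so that only a forest is stored.

On a stored hub graph, Lemma 2.1 holds with $\alpha=2K+2$. If no flow has length at most $L$ and congestion at most $\alpha$, linear programming duality gives $y$ and $g\ge0$ that satisfy the edge inequalities and $\langle r,y\rangle-\alpha\langle\mu,g\rangle>L$. Scaling both by $L/\langle r,y\rangle$ gives case (b). The total number of iterations is then $\tilde O(1/\varepsilon^2)$.

**Barriers.** No algorithm is known that decides bipartite perfect matching in $n^{2+o(1)}$ work and $n^{o(1)}$ depth. Each of the following improvements would give one.

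Given a bipartite graph with unit masses, set the distance to 1 on edges, 3 on other pairs across the two sides, and 2 within a side. This is a metric. A bottleneck approximation with any factor below 3 decides whether there is a perfect matching. So does a $(1+1/n)$-approximation for any fixed $p$. Hence the factor 3 cannot be lowered, and the dependence on $1/\varepsilon$ cannot be made subpolynomial, without such an algorithm.

Alternatively, assign cost 1 to edges and $3n$ to other pairs. These costs are $n$-relaxed, and a 2-approximation decides the same question. So the same barrier applies to the dependence on $\Lambda$.

We leave three questions open.

* Can the factors $n^{o(1)}$ be made polylogarithmic, ideally by an algorithm simple enough to implement?
* What is the best exponent of $\Lambda/\varepsilon$ in the depth?
* Do the results extend to instances in which the total demand exceeds the total supply? A demand node that receives no mass cannot serve as a relay.

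## References

[AKT84] M. Ajtai, J. Komlós, G. Tusnády. On optimal matchings. *Combinatorica*, 1984.

[APSZ26] A. Andoni, M. Paez, K. Singal, T. Zhang. Fast geometric spanners via approximate nearest neighbor search. arXiv:2609.26934.

[ASZ20] A. Andoni, C. Stein, P. Zhong. Parallel approximate undirected shortest paths via low hop emulators. STOC 2020.

[BFKL21] R. Becker, S. Forster, A. Karrenbauer, C. Lenzen. Near-optimal approximate shortest paths and transshipment in distributed and streaming models. *SIAM J. Comput.*, 2021.

[BGJV25] J. van den Brand, H. Gholizadeh, Y. Jiang, T. de Vos. Parallel minimum cost flow in near-linear work and square root depth for dense instances. arXiv:2503.13274.

[CKL+22] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. FOCS 2022.

[CKR04] G. Calinescu, H. Karloff, Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM J. Comput.*, 2004.

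[Coh95] E. Cohen. Approximate max-flow on small depth networks. *SIAM J. Comput.*, 1995.

[Coh00] E. Cohen. Polylog-time and near-linear work approximation scheme for undirected shortest paths. *J. ACM*, 2000.

[Cut13] M. Cuturi. Sinkhorn distances: Lightspeed computation of optimal transport. NIPS 2013.

[EN19] M. Elkin, O. Neiman. Hopsets with constant hopbound, and applications to approximate shortest paths. *SIAM J. Comput.*, 2019.

[GK07] N. Garg, J. Könemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. *SIAM J. Comput.*, 2007.

[HJLSW25] B. Haeupler, Y. Jiang, Y. Long, T. Saranurak, S. Wang. Parallel $(1+\epsilon)$-approximate multi-commodity mincost flow in almost optimal depth and work. arXiv:2510.20456.

[JST19] A. Jambulapati, A. Sidford, K. Tian. A direct $\tilde O(1/\epsilon)$ iteration parallel algorithm for optimal transport. NeurIPS 2019.

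[Li20] J. Li. Faster parallel algorithm for approximate shortest path. STOC 2020.

[LMR19] N. Lahn, D. Mulchandani, S. Raghvendra. A graph theoretic additive approximation of optimal transport. NeurIPS 2019.

[LR21] N. Lahn, S. Raghvendra. An $\tilde O(n^{5/4})$ time $\varepsilon$-approximation algorithm for RMS matching in a plane. SODA 2021.

[LRZ23] N. Lahn, S. Raghvendra, K. Zhang. A combinatorial algorithm for approximating the optimal transport in the parallel and MPC settings. NeurIPS 2023.

[MVV87] K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.

[OS93] J. Orlin, C. Stein. Parallel algorithms for the assignment and minimum-cost flow problems. *Oper. Res. Lett.*, 1993.

[Pey18] R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: COCV*, 2018.

[REGH22] V. Rozhoň, M. Elkin, C. Grunau, B. Haeupler. Deterministic low-diameter decompositions for weighted graphs and distributed and parallel applications. FOCS 2022.

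[RGHZL22] V. Rozhoň, C. Grunau, B. Haeupler, G. Zuzic, J. Li. Undirected $(1+\varepsilon)$-shortest paths via minor-aggregates: Near-optimal deterministic parallel and distributed algorithms. STOC 2022; arXiv:2204.05874.

[She17] J. Sherman. Generalized preconditioning and undirected minimum-cost flow. SODA 2017.

[ST10] M. Sodin, B. Tsirelson. Uniformly spread measures and vector fields. *J. Math. Sci.*, 2010.

[Zuz23] G. Zuzic. A simple boosting framework for transshipment. ESA 2023.

## Supplement A: Proof of Lemma 1.5

Suppose $c=\mathrm{dist}^p$ and every set $A_i\cup B_i$ has diameter at most $\kappa c_i^{1/p}$, where $\kappa\ge1$. In the setting of (C2), the triangle inequality gives
$$\mathrm{dist}(a(e'),b(e))\le c(e)^{1/p}+\kappa c_i^{1/p}+c(e')^{1/p}.$$
By convexity, (C2) holds with $\Lambda=3^{p-1}\kappa^p$.

Below, $\varepsilon'$ is a sufficiently small constant multiple of $\varepsilon/p$. Blocks with $A_i$ or $B_i$ empty are discarded. We increase $C$ by a constant factor if needed so that it bounds the prices.

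**Points in $\mathbb R^d$.** For each power of two $D\ge1$ up to the largest distance between $A$ and $B$, take a grid whose cells have diameter $\varepsilon'D$. Consider every ordered pair of cells whose distance $D'$ lies in $[D/2,2D]$. Make a block from the supply points of the first cell and the demand points of the second, joined through one middle node. Give it the price $(D'+2\varepsilon'D)^p$.

Then (C1) holds and $\kappa=1$. A pair at distance in $[D,2D)$ has a route of price at most $(1+2\varepsilon')^p$ times its cost. Each point lies in $O(\varepsilon^{-d})$ blocks for each of the $O(\log n)$ values of $D$. Parallel sorting finds all the blocks.

**Graphs.** We use two published constructions for graphs with polynomially bounded weights.

* *Neighborhood covers* [RGHZL22, REGH22]. For any $D$, one can compute clusters of diameter $D\,\mathrm{polylog}\,n$ such that each ball of radius $D$ lies in some cluster and each vertex lies in $O(\log n)$ clusters. This takes near-linear work and polylogarithmic depth.
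* *Hopsets* [Coh00, EN19]. For $\varepsilon'\ge1/\mathrm{polylog}\,n$, one can add edges that shorten no distance, such that each distance is attained within a factor $1+\varepsilon'$ by a path of at most $k=n^{o(1)}$ edges. This takes $n^{o(1)}$ depth and $n^{o(1)}$ work per edge.

For each power $D\ge1$ of $1+\varepsilon'$, up to the first one exceeding the diameter, compute a neighborhood cover. For each cluster $S$, add a hopset to the induced subgraph on $S$. Round its edge lengths up to multiples of $\varepsilon'D/k$.

The block for $(S,D)$ has $A_i=A\cap S$, $B_i=B\cap S$ and price $((1+2\varepsilon')D)^p$. Its routes are the $k$-step walks from $B_i$ to $A_i$ of rounded length at most $(1+2\varepsilon')D$, where a step may stay in place. Its layered graph records the current vertex, the number of steps, and the rounded length so far. A final layer merges the copies of each vertex of $A_i$. The size is $O(k^2/\varepsilon')$ times that of the subgraph with its hopset. Summing over all $(S,D)$ gives $N=|E|^{1+o(1)}$.

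Condition (C1) holds, and $\kappa=\mathrm{polylog}\,n$. If $D/(1+\varepsilon')<\mathrm{dist}(a,b)\le D$, then a shortest path from $b$ to $a$ lies in some cluster. That cluster has a walk from $b$ to $a$ of rounded length at most $(1+\varepsilon')D+\varepsilon'D$. So the pair has a route of price at most $((1+2\varepsilon')(1+\varepsilon'))^p$ times its cost.

In both constructions, every pair has a route of price at most $1+\varepsilon$ times its cost. Hence $\widehat{\mathrm{OPT}}\le(1+\varepsilon)\mathrm{OPT}$. ∎

## Supplement B: Proof of Lemma 2.1

We use two results on undirected graphs with $m$ edges and polynomially bounded integer data.

* **Budgeted flow** [HJLSW25, Theorems 1.1 and 1.2]. The input consists of nonnegative capacities and costs on edges and vertices, a cost budget, a source, a sink, and an accuracy $\xi>1/\mathrm{polylog}\,m$. In $m^{1+o(1)}$ work and $m^{o(1)}$ depth, one obtains a flow that respects the capacities and the budget, and whose value is within a factor $1+\xi$ of the maximum.
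* **Transshipment** [RGHZL22, Theorem 1.1 and Definition 2.2]. The input consists of edge lengths $\ell$ and a balanced vector $r$. In $\tilde O(m)$ work and $\tilde O(1)$ depth, one obtains $y$ with $|y_u-y_v|\le\ell(u,v)$ on every edge, such that $\langle r,y\rangle$ is at least $2/3$ of the least length of a flow routing $r$.

The first result handles capacities but is stated only for flows. The second supplies dual weights but has no capacities. We connect them by replacing capacities with tolls, one range of congestion at a time. The basic tool is the usual multiplicative weights argument for packing problems; see, for example, [GK07].

**Lemma B.1.** *Suppose that, for any $g\in\mathbb R^V_{\ge0}$ with $\langle\mu,g\rangle=1$, an oracle returns $t\in\mathbb R^V$ with $0\le t\le Z\mu$ and $\langle g,t\rangle\le M/3$. Then one can choose $k=\lceil3(Z/M)\ln n\rceil$ successive queries so that the average answer is at most $M\mu$.*

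*Proof.* Let $q_v=\exp\big(\sum t_v/(Z\mu_v)\big)$, where the sum is over the answers so far. Query $g_v=q_v/(\mu_v\sum_uq_u)$. Since $e^u\le1+2u$ on $[0,1]$, each answer multiplies $\sum_vq_v$ by at most $1+2M/(3Z)$. After $k$ answers, $\ln q_v\le\ln n+2kM/(3Z)$. The average of $t_v/\mu_v$ equals $(Z/k)\ln q_v$, which is at most $M$. ∎

Call $f$ an *$(L,M)$-flow for $r$ under $\pi$* if it routes $r$ with $\mathrm{len}_\pi(f)\le L$ and $\mathrm{cong}(f)\le M$.

**Lemma B.2.** *There is $\beta=n^{O(1/\log\log n)}$ with the following property. Let $r$ be balanced, let $L\ge n^{-O(1)}$ and $M\ge1$, and let all the data be polynomially bounded. In $Nn^{o(1)}$ work and $n^{o(1)}$ depth, one can either compute a $(\beta L,\beta M)$-flow for $r$ under $\pi$, or correctly report that no $(L,M)$-flow exists.*

*Proof.* Let $\ell_{\max}$ be the largest edge length. Put $\xi=1/\log n$ and $\Delta_0=\min\{1,L/(N\ell_{\max})\}$. Start with $r^0=r$. If $\|r^j\|_1\le\Delta_0$, route $r^j$ along a spanning forest of $H$, which gives an $(L,M)$-flow for $r^j$, and stop.

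Otherwise, join a source to each node with $r^j_v>0$ and a sink to each node with $r^j_v<0$. These edges have capacity $|r^j_v|$ and cost zero. Give each $v\in V$ capacity $5^jM\mu_v$, give each edge $(v,i)$ cost $c_i+\pi_v$, and set the budget to $2\cdot5^jL$. All other capacities are effectively infinite.

To make the data integral, measure flow in units of $\xi\Delta_0/(2n)$. Round the source and sink capacities down, and everything else up. Each upward rounding at most doubles a quantity. Run the budgeted flow algorithm with accuracy $\xi$.

Let $F=\|r^j\|_1/2$. Suppose $r^j$ has a $(5^jL,5^jM)$-flow. Decompose that flow into paths, and discard at most $\xi F$ of it to meet the rounded source and sink capacities. What remains is feasible, so the algorithm returns a flow of value at least $(1-2\xi)F$. If the returned value is smaller, we report that no $(L,M)$-flow exists.

Otherwise, let $f^j$ be the returned flow restricted to $H$. It has length at most $4\cdot5^jL$. It has congestion at most $4\cdot5^jM$, since traffic counts both entering and leaving a node. Let $r^{j+1}$ be $r^j$ minus the net outflow of $f^j$. This vector is balanced, and $\|r^{j+1}\|_1\le2\xi\|r^j\|_1$.

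If $r$ has an $(L,M)$-flow $f^*$, then $f^*-\sum_{i<j}f^i$ is a $(5^jL,5^jM)$-flow for $r^j$, because $1+4\sum_{i<j}5^i=5^j$. Every negative report is therefore correct.

Without a negative report, the process ends after $k=O(\log n/\log\log n)$ rounds. The sum of all the flows routes $r$, and we may take $\beta=5^k$. ∎

*Proof of Lemma 2.1.* Set
$$J=\big\lceil\sqrt{\log\log n}\,\big\rceil,\qquad Q=\big\lceil(2KU)^{1/J}\big\rceil,\qquad G=\frac{L}{(2K+2)J}.$$
For $0\le j\le J$, set
$$L_j=2\beta^{J-j}L,\qquad M_j=\frac{3L_0}{G}\,Q^j.$$
Let $\alpha=\beta M_0=12(K+1)J\beta^{J+1}$. Both $Q$ and $\alpha$ are $n^{o(1)}$.

Apply Lemma B.2 with $(L_0,M_0)$ and tolls $\pi^0=\pi$. If it returns a flow, we are in case (a), since $\beta L_0\le\alpha L$. Otherwise, the following statement holds for $j=0$:

> $(S_j)$ There is no $(L_j,M_j)$-flow for $r$ under $\pi^j$.

Given $(S_j)$ with $j<J$, we find tolls $\pi^{j+1}$ for which $(S_{j+1})$ holds. For a query $g$ with $\langle\mu,g\rangle=1$, apply Lemma B.2 with $(L_{j+1},M_{j+1})$ and tolls $\pi^j+Gg$. If it reports that no flow exists, take these tolls as $\pi^{j+1}$.

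If it returns a flow $f$ instead, then
$$\mathrm{len}_{\pi^j}(f)+G\langle g,t_f\rangle\le\beta L_{j+1}=L_j,\qquad t_f\le\beta QM_j\,\mu.$$
In particular, $\langle g,t_f\rangle\le L_j/G\le M_j/3$. Choose the queries as in Lemma B.1. If $\lceil3\beta Q\ln n\rceil$ successive queries all returned flows, their average would be an $(L_j,M_j)$-flow under $\pi^j$. This contradicts $(S_j)$, so one of these queries yields $\pi^{j+1}$.

We thus reach $(S_J)$ after $O(J\beta Q\log n)=n^{o(1)}$ calls. The vector $g=\pi^J-\pi$ is nonnegative, and $\langle\mu,g\rangle=JG=L/(2K+2)$.

A shortest flow routing $r$ under $\pi^J$ is acyclic. Its traffic at each node is therefore at most $\|r\|_1\le2KU\le M_J$. Since every mass is at least 1, its congestion is at most $M_J$. By $(S_J)$, its length exceeds $L_J=2L$.

Round the lengths $c_i+\pi^J_v\ge1$ down to multiples of $1/10$, and apply the transshipment algorithm to each component of $H$. It returns $y$ with $|y_v-y_i|\le c_i+\pi_v+g_v$ on every edge, and
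$$\langle r,y\rangle\ge\tfrac23\cdot\tfrac9{10}\cdot2L\ge L.$$
This is case (b). ∎

## Supplement C: Proof of Lemma 2.2

**(a)** Process the layers in order, keeping at each node the partial paths that end there. Suppose a node has $k_1$ partial paths and $k_2$ outgoing arcs. Merging the prefix sums of their amounts extends these to at most $k_1+k_2-1$ paths. Each arc thus adds at most one path overall. Each layer takes $\tilde O(k)$ work and $\tilde O(1)$ depth.

**(b)** We adapt Cohen's rounding by Euler tours [Coh95]. Round each amount down to a multiple of $\zeta/(kC)$. The remainders total at most $\zeta/C$. Match their supply and demand loads by prefix sums, using at most $n$ items with label $C$. This adds at most $\zeta$ to $\hat w$.

Regard the rounded amounts as integers, and their items as *active* edges of a bipartite multigraph. In round $j=0,1,\dots$, every active amount is a multiple of $2^j$. Let $O$ be the set of edges whose amounts are odd multiples of $2^j$. Compute a spanning forest of $O$. Using subtree parities, select a subset $F$ of the forest such that all degrees in $O\setminus F$ are even. Move the fewer than $n$ items of $F$ to the output.

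Split $O\setminus F$ into closed trails, which have even length because the graph is bipartite. On each trail, alternately add and subtract $2^j$, choosing the alternation that does not increase $\hat w$. Loads are preserved, amounts stay nonnegative, and all active amounts become multiples of $2^{j+1}$.

The total amount is polynomially bounded, so every active amount is zero after $O(\log n)$ rounds. The output then has $O(n\log n)$ items. Spanning forests, subtree sums and partitions into closed trails all take near-linear work and polylogarithmic depth. ∎
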